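# A SHORT PROOF OF THE LIMIT THEOREM FOR EMPIRICAL M-QUANTILES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Koltchinskii's (1997) functional central limit theorem and locally uniform linear representation for empirical M-quantiles of a convex kernel. One application of the subgradient inequality gives the existence of the empirical quantiles, their rate of convergence and their representation. The proof assumes that, on an open set, the M-distribution function is continuously differentiable with nonsingular derivative and its empirical process converges weakly on compacts to a continuous limit. The other hypotheses of the original theorem are not used. The second assumption follows from the first if the subgradients have a finite moment of some order $p>2$. We also recover Koltchinskii's theorems on M-quantiles at a fixed point and on spatial quantiles, under his smoothness and moment conditions.

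*Key words and phrases.* M-quantiles, spatial quantiles, subgradient, Bahadur representation, empirical processes.

## 1. Introduction

On the real line, limit theorems pass from the empirical distribution function $F_n$ to the sample quantiles by a simple observation: if $F_n(u_-)<t<F_n(u_+)$, then every sample $t$-quantile lies between $u_-$ and $u_+$ [see, e.g., Ghosh (1971)]. We show that the same can be done in $\mathbb R^d$ for the M-quantiles of Koltchinskii (1997) ([K]).

Let $(\mathbf X,\mathscr A,P)$ be a probability space, and let $P_n$ be the empirical measure of an i.i.d. sample from $P$. Consider $f\colon\mathbb R^d\times\mathbf X\to\mathbb R$ and $F\colon\mathbb R^d\times\mathbf X\to\mathbb R^d$, both $P$-integrable in the second variable. We assume throughout that $f(\cdot,x)$ is convex with subgradient $F(\cdot,x)$, that is,

$$f(q,x)\ge f(s,x)+\langle F(s,x),q-s\rangle\quad\text{for all } q,s\in\mathbb R^d,\tag{1.1}$$

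for all $x$ outside a $P$-null set, which we discard. Put

$$f_P(s):=\int f(s,x)P(dx),\qquad F_P(s):=\int F(s,x)P(dx).$$

Integrating (1.1) shows that $F_P$ is a subgradient of $f_P$, and that $F_{P_n}$ is a subgradient of $f_{P_n}$.

**DEFINITION 1.1.** For a convex function $g$, let $\partial g^{-1}(t)$ be the set of minimal points of $g-\langle\cdot,t\rangle$. The points of $\partial f_P^{-1}(t)$ are the *$(M,t)$-quantiles* of $P$, and those of $\partial f_{P_n}^{-1}(t)$ are the *empirical $(M,t)$-quantiles*. The map $F_P$ is the *M-distribution function*.

The main limit theorem of [K] is Theorem 5.4, from which the results on spatial and regression quantile processes are derived. It gives a linear representation of the empirical M-quantile process, locally uniformly in $t$, and a Gaussian limit. The following approaches to such results are known.

1. The proof in [K] treats the empirical quantile function as an approximate inverse of $F_{P_n}$. It bounds the jumps of $F_{P_n}$, confines the quantiles to a bounded set by a growth condition, and proves uniform consistency. The linearization is then quoted from a separate work on inverses of random functions [see Koltchinskii (1998)].

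2. The convexity method of Haberman (1989), Pollard (1991), Niemiro (1992) and Hjort and Pollard (1993) approximates the rescaled criterion, uniformly on balls, by a positive definite quadratic function, and then compares minimal points. Kato (2009) extended it to estimators indexed by a parameter, and Brunel (2025) treats constrained estimators. This method is the closest to ours. It too avoids a separate consistency proof, and it can be adapted to the present problem.

3. Monotonicity of estimating equations was used to bound and linearize their roots by Jurečková (1977), Brown (1985) and Ritov (1987).

Our proof starts from the local linearity of $F_{P_n}$, which is immediate from the hypotheses. From there, the second approach would integrate to obtain a uniform quadratic expansion, bound the curvature from below, and apply a lemma on nearness of minimal points. We replace these three steps by one inequality, Lemma 2.1. For a single $t$, this inequality needs $F_{P_n}$ at only finitely many nonrandom points. So the "convexity lemma," which turns pointwise convergence into uniform convergence, is not needed either.

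The idea that a subgradient excludes a half-space from the search for a minimum is the cutting-plane principle of Kelley (1960). Testing a monotone map at a point displaced in a chosen direction is a device associated with Minty (1962).

Section 2 states the lemma. Section 3 states the main theorem, Theorem 3.1, which contains Theorem 5.4 of [K], and three complements. The proofs are in the Appendix. The first two of them make up the whole proof of the main theorem. No result of [K] is assumed.

## 2. Locating M-quantiles by subgradients

**LEMMA 2.1.** *Let $g\colon\mathbb R^d\to\mathbb R$ be convex with subgradient $G$. Let $b,t\in\mathbb R^d$ and $r,\rho>0$. Suppose that for every unit vector $e$ there is a point $u$ with*

$$|u-b|\le r,\qquad |G(u)-t-\rho e|\le\rho/2.\tag{2.1}$$

*Then $\partial g^{-1}(t)$ is nonempty and lies in the closed ball $\bar B(b;3r)$.*

**EXAMPLE 2.2.** For $d=1$ the unit vectors are $\pm1$, and (2.1) supplies two points near $b$ with $G(u_-)<t<G(u_+)$. This is the classical argument. In any dimension, if $G(u)$ is close to $t+A(u-b)$ near $b$ for an invertible matrix $A$, the point to try is $u=b+\rho A^{-1}e$.

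## 3. Asymptotics of empirical M-quantile functions

Denote

$$\xi_n:=n^{1/2}(F_{P_n}-F_P),\qquad \xi_P(s):=\int F(s,x)W_P^\circ(dx),$$

where $W_P^\circ$ is the $P$-Brownian bridge. The second expression is defined when $F(s,\cdot)$ is square integrable. The symbol $\to_{w,\mathrm{loc}}$ means weak convergence in the uniform norm on every compact subset, to a limit with continuous paths.

**THEOREM 3.1.** *Let $S\subset\mathbb R^d$ be open, and let $T:=F_P(S)$. Suppose that*

(a) *$F_P$ is continuously differentiable in $S$, and $F_P'(s)$ is nonsingular for $s\in S$;*

(b) *$\xi_n\to_{w,\mathrm{loc}}\xi_P$ in $S$.*

*Then $T$ is open, $P$ has a unique $(M,t)$-quantile $Q(t)$ for each $t\in T$, and $Q$ is the continuous inverse of $F_P\colon S\to T$.*

*For every compact $K\subset T$, with probability tending to one the sets $\partial f_{P_n}^{-1}(t)$, $t\in K$, are all nonempty, and*

$$\sup_{t\in K}\ \sup_{q\in\partial f_{P_n}^{-1}(t)}\Big|n^{1/2}(q-Q(t))+F_P'(Q(t))^{-1}\xi_n(Q(t))\Big|=o_p(1).\tag{3.1}$$

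*If $Q_n(t)$ is any point of $\partial f_{P_n}^{-1}(t)$, defined arbitrarily when this set is empty, then*

$$n^{1/2}(Q_n-Q)\to_{w,\mathrm{loc}}\eta_P\ \text{ in }T,\qquad \eta_P(t):=-F_P'(Q(t))^{-1}\xi_P(Q(t)).\tag{3.2}$$

**REMARKS.** The conclusions of Theorem 5.4 in [K] are (3.2) and the representation (3.1) for $q=Q_n(t)$. Its condition (i) is (a). Its condition (iii), that $F/\psi$ be $P$-Donsker for a positive continuous weight $\psi$, implies (b) directly; see (E2) in the Appendix. Theorem 3.1 therefore contains it. We do not use its remaining hypotheses:

- strict convexity of the kernel;
- condition (ii), on the growth of $F_P$ at infinity;
- condition (iv), on the diameters of the subdifferentials;
- condition (v), on the existence of empirical quantiles.

Under (a), condition (b) is also necessary for (3.1) and (3.2) to hold together, as one sees by solving (3.1) for $\xi_n$.

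For $d\ge2$, convexity alone does not give even a uniform law of large numbers for subgradients [Tian and Royset (2025)]. Together with (a), however, it allows (b) to be checked by a moment condition.

**PROPOSITION 3.2.** *Suppose that* (a) *holds and that, for some $p>2$, $\int|F(s,x)|^pP(dx)<\infty$ for all $s\in S$. Then* (b) *holds, and hence so do the conclusions of Theorem 3.1.*

At a single point, second moments suffice. The next statement contains Theorem 5.1 of [K] and goes back to Haberman (1989) and Niemiro (1992).

**THEOREM 3.3.** *Suppose that $F_P$ is differentiable at $s_0$ with nonsingular derivative $A$, and that $F(s,\cdot)$ is square integrable for all $s$ near $s_0$. Let $t_0:=F_P(s_0)$. Then $\partial f_{P_n}^{-1}(t_0)$ is nonempty with probability tending to one, and*

$$\sup_{q\in\partial f_{P_n}^{-1}(t_0)}\big|n^{1/2}(q-s_0)+A^{-1}\xi_n(s_0)\big|=o_p(1).$$

*Hence, for any empirical $(M,t_0)$-quantiles $s_n$, the sequence $n^{1/2}(s_n-s_0)$ converges in distribution to $-A^{-1}\xi_P(s_0)$.*

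Finally, consider spatial quantiles. Let $P$ be a Borel probability on $\mathbf X=\mathbb R^d$. Let $\varphi$ be convex and nondecreasing on $[0,\infty)$, with derivative $\Phi$ on $(0,\infty)$, and set $\Phi(0):=0$. With $U(z):=z/|z|$ and $U(0):=0$, take

$$f(s,x):=\varphi(|s-x|)-\varphi(|x|),\qquad F(s,x):=\Phi(|s-x|)\,U(s-x).\tag{3.3}$$

**THEOREM 3.4.** *For the kernel* (3.3), *suppose that*

$$\int\Phi^2(R+|x|)P(dx)<\infty\quad\text{for all }R>0\tag{3.4}$$

*and that* (a) *holds. Then the conclusions of Theorem 3.1 hold.*

This contains Theorem 5.7 of [K]. The hypotheses there include $\int\Phi^2(|x|)P(dx)<\infty$ and $\Phi(\lambda_1+\lambda_2)\le c[\Phi(\lambda_1)+\Phi(\lambda_2)]$ for $\lambda_1,\lambda_2>0$, and these imply (3.4).

## APPENDIX

### Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The space $l^\infty(C)$ consists of the bounded functions on $C$, with norm $\|z\|_C:=\sup_{s\in C}|z(s)|$. The pseudometric $\rho_P(g,h)$ is the standard deviation of $g-h$ under $P$.

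Weak convergence and the symbols $o_p$, $O_p$ refer to outer probability $\Pr^*$, as in van der Vaart and Wellner (1996) ([VW]). An event has probability tending to one if the outer probability of its complement tends to zero. In particular, $Q_n$ need not be measurable.

### Empirical processes and weak convergence

Besides the continuous mapping theorem and Slutsky's lemma, the proof of Theorem 3.1 uses only the following consequence of weak convergence.

**(E1)** If $C$ is compact and $\xi_n$ converges weakly in $l^\infty(C)$ to a process with continuous paths, then $\|\xi_n\|_C=O_p(1)$ and

$$\sup\{|\xi_n(u)-\xi_n(s)|\colon u,s\in C,\ |u-s|\le\delta_n\}=o_p(1)\quad\text{whenever }\delta_n\to0.$$

To see this, apply the portmanteau theorem to the closed sets $\{z\colon\|z\|_C\ge L\}$ and $\{z\colon\sup_{|u-s|\le\delta}|z(u)-z(s)|\ge\varepsilon\}$, and let $L\to\infty$ and $\delta\to0$.

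A class $\mathscr F$ of functions is *$P$-Donsker* if $n^{1/2}(P_n-P)$ converges weakly in $l^\infty(\mathscr F)$ to a tight version of $W_P^\circ$. This version has $\rho_P$-continuous paths, and a finite union of Donsker classes is Donsker ([VW], Sections 1.5, 2.1 and 2.10). We call a kernel $F$ *$P$-Donsker on $C$* if each coordinate $s\mapsto F^{(j)}(s,\cdot)$ is $\rho_P$-continuous on $C$ and maps $C$ onto a $P$-Donsker class. For $C=\mathbb R^d$ this is the definition in [K].

**(E2)** Let $\psi$ be positive and continuous. If $F(s,x)/\psi(s)$ is $P$-Donsker on each compact $C\subset S$, then (b) holds. Indeed, $\xi_n/\psi$ converges weakly in $l^\infty(C)$ to the continuous process $\xi_P/\psi$, and multiplication by $\psi$ is continuous on $l^\infty(C)$.

The next two standard criteria are used only for Proposition 3.2 and Theorem 3.4, respectively.

**(E3)** A class of measurable functions is $P$-Donsker if, for some $a$, it can be covered by $O(\varepsilon^{-a})$ brackets of $L_2(P)$-size $\varepsilon$ as $\varepsilon\to0$ [Ossiander (1987)].

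**(E4)** Say that a class with envelope $E>0$ has *polynomial covering numbers* if there are constants $c,a$ such that, for all finitely supported probabilities $\mu$ and all $\varepsilon\in(0,1)$, it is covered by $c\varepsilon^{-a}$ balls of radius $\varepsilon\|E\|_{L_2(\mu)}$ in $L_2(\mu)$. Such a class is $P$-Donsker if $E\in L_2(P)$ and the class has the form $\{h(s,\cdot)\colon s\in C\}$, with $C\subset\mathbb R^d$ compact and $h$ jointly Borel ([VW], Theorem 2.5.2 and Example 2.3.5).

VC-subgraph classes have polynomial covering numbers. Finite-dimensional spaces of functions are VC-subgraph, and their positivity sets form VC classes. The VC-subgraph property is preserved by composition with a fixed monotone function and by multiplication by a fixed function. The VC property of sets is preserved by a fixed number of Boolean operations ([VW], Theorem 2.6.7 and Lemmas 2.6.15, 2.6.17 and 2.6.18).

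### Proofs of the main results

**PROOF OF LEMMA 2.1.** Put $g_t:=g-\langle\cdot,t\rangle$. Let $q=b+Re$ with $|e|=1$ and $R>3r$. Take $u$ as in (2.1), and let $w:=G(u)-t$. Then $\langle w,e\rangle\ge\rho/2$ and $|w|\le3\rho/2$, so

$$g_t(q)-g_t(u)\ge\langle w,q-u\rangle=R\langle w,e\rangle-\langle w,u-b\rangle\ge\frac\rho2(R-3r)>0.$$

Thus each value of $g_t$ outside $\bar B(b;3r)$ exceeds its minimum on this ball, which is attained by continuity. □

**PROOF OF THEOREM 3.1.** Let $s\in S$. For all small $\rho$, the points $u=s+\rho F_P'(s)^{-1}e$ satisfy (2.1) with $G=F_P$, $b=s$, $t=F_P(s)$ and $r=\rho\|F_P'(s)^{-1}\|$. Letting $\rho\to0$ in Lemma 2.1 gives $\partial f_P^{-1}(F_P(s))=\{s\}$. So $F_P$ is one-to-one on $S$. By the inverse function theorem, $T$ is open and $Q$ is continuous.

Fix a compact $K\subset T$. Let $C:=Q(K)$ and $m:=\max_{s\in C}\|F_P'(s)^{-1}\|$. We have the identity

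$$n^{1/2}\big(F_{P_n}(s+n^{-1/2}h)-F_P(s)\big)=\xi_n(s)+F_P'(s)h+R_n(s,h),\tag{A.1}$$

where

$$\begin{aligned}R_n(s,h):={}&\big[\xi_n(s+n^{-1/2}h)-\xi_n(s)\big]\\&+\big[n^{1/2}\big(F_P(s+n^{-1/2}h)-F_P(s)\big)-F_P'(s)h\big].\end{aligned}\tag{A.2}$$

On a compact neighborhood of $C$ in $S$, (E1) applies and $F_P'$ is uniformly continuous. Hence both brackets are $o_p(1)$, uniformly in $s\in C$ and in bounded $h$.

Fix $\varepsilon\in(0,1)$ and $L>0$, and consider the event

$$\Omega_n:=\Big\{\|\xi_n\|_C\le L,\ \ \sup_{s\in C,\ |h|\le m(L+1)}|R_n(s,h)|\le\varepsilon/2\Big\}.$$

By taking $L$ large, we can make $\limsup_n\Pr^*(\Omega_n^c)$ as small as we wish.

Suppose that $\Omega_n$ occurs. Given $t\in K$, put

$$s:=Q(t),\qquad A:=F_P'(s),\qquad b:=s-n^{-1/2}A^{-1}\xi_n(s),\qquad\rho:=\varepsilon n^{-1/2}.$$

For a unit vector $e$, let $u:=b+\rho A^{-1}e$, so that $|u-b|\le m\rho$. Then $u=s+n^{-1/2}h$ with $h=A^{-1}(\varepsilon e-\xi_n(s))$ and $|h|\le m(L+1)$. By (A.1),

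$$|F_{P_n}(u)-t-\rho e|=n^{-1/2}|R_n(s,h)|\le\rho/2.$$

Lemma 2.1 now gives $\varnothing\ne\partial f_{P_n}^{-1}(t)\subset\bar B(b;3m\rho)$. Thus on $\Omega_n$ the empirical quantiles exist for all $t\in K$, and the left side of (3.1) is at most $3m\varepsilon$. This proves the existence statement and (3.1).

Finally, the map that sends $z$ to the function $t\mapsto-F_P'(Q(t))^{-1}z(Q(t))$ is bounded and linear from $l^\infty(C)$ to $l^\infty(K)$. So (3.2) follows from (b) and (3.1) by the continuous mapping theorem and Slutsky's lemma. □

This completes the proof of the main theorem. For the three complements we need a bound on the oscillation of a subgradient. For $\delta>0$, define

$$D_{s,\delta}(x):=\sum_{v\in\{-2,2\}^d}\langle F(s+\delta v,x)-F(s,x),v\rangle.$$

By (1.1), $\langle F(q,x)-F(s,x),q-s\rangle\ge0$ for all $q,s$. Hence every term of the sum is nonnegative and nondecreasing in $\delta$. The monotone convergence argument in part (ii) below is that of Niemiro (1992), also used in [K].

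**LEMMA A.1.** (i) *If $|u-s|\le\delta$, then $|F(u,x)-F(s,x)|\le D_{s,\delta}(x)$.*

(ii) *If $F_P$ is continuous at $s$ and $F(u,\cdot)$ is square integrable for all $u$ near $s$, then $F(u,\cdot)\to F(s,\cdot)$ in $L_2(P)$ as $u\to s$.*

**PROOF.** (i) We suppress $x$. The function $k(u):=f(u)-f(s)-\langle F(s),u-s\rangle$ is convex and nonnegative, with subgradient $F(u)-F(s)$. At each vertex $s+\delta v$ of the cube $s+[-2\delta,2\delta]^d$, inequality (1.1) gives

$$k(s+\delta v)\le\delta\langle F(s+\delta v)-F(s),v\rangle\le\delta D_{s,\delta}.$$

By convexity, $k\le\delta D_{s,\delta}$ on the whole cube. Hence, for $|u-s|\le\delta$ and every unit vector $e$,

$$\delta\langle F(u)-F(s),e\rangle\le k(u+\delta e)-k(u)\le\delta D_{s,\delta}.$$

(ii) As $\delta\downarrow0$, the nonnegative functions $D_{s,\delta}$ decrease, and their integrals tend to zero by the continuity of $F_P$. So they tend to zero almost everywhere. They are square integrable for small $\delta$, so they also tend to zero in $L_2(P)$, by dominated convergence. Now apply (i). □

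**PROOF OF PROPOSITION 3.2.** Let $C\subset S$ be compact, and let $C'\subset S$ be a compact neighborhood of $C$. By Lemma A.1(i), each point of $S$ has a neighborhood on which $|F(u,\cdot)|$ is bounded by one function in $L_p(P)$. By compactness, the same is true on $C'$. Also, $F_P'$ is bounded on $C'$. Hence there is a constant $c$ such that, for all $s\in C$ and all small $\delta$,

$$\|D_{s,\delta}\|_{L_p(P)}\le c,\qquad\|D_{s,\delta}\|_{L_1(P)}=\sum_v\langle F_P(s+\delta v)-F_P(s),v\rangle\le c\delta.$$

Hölder's inequality gives $\|D_{s,\delta}\|_{L_2(P)}\le c\delta^\theta$, where $\theta:=(p-2)/(2p-2)>0$.

Cover $C$ by $O(\delta^{-d})$ balls of radius $\delta$ with centers $s_i\in C$. By Lemma A.1(i), the brackets with endpoints $F^{(j)}(s_i,\cdot)\pm D_{s_i,\delta}$ cover $\{F^{(j)}(s,\cdot)\colon s\in C\}$. This class is therefore $P$-Donsker by (E3). Lemma A.1(ii) gives $\rho_P$-continuity, and (E2) with $\psi\equiv1$ gives (b). □

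**PROOF OF THEOREM 3.3.** Take $s=s_0$ in (A.2) and fix $h$. The second moment of the first bracket is at most

$$\int|F(s_0+n^{-1/2}h,x)-F(s_0,x)|^2P(dx),$$

which tends to zero by Lemma A.1(ii). The second bracket tends to zero by differentiability. So $R_n(s_0,h)=o_p(1)$. By the central limit theorem, $\xi_n(s_0)$ converges in distribution to $\xi_P(s_0)$.

Fix $\varepsilon\in(0,1)$ and $L>0$, and let $Y$ be a finite $\varepsilon/4$-net of $\bar B(0;L+1)$. Consider the event

$$\Omega_n:=\Big\{|\xi_n(s_0)|\le L,\ \ \max_{y\in Y}|R_n(s_0,A^{-1}y)|\le\varepsilon/4\Big\}.$$

Again, $\limsup_n\Pr(\Omega_n^c)$ is arbitrarily small for large $L$.

On $\Omega_n$, put $b:=s_0-n^{-1/2}A^{-1}\xi_n(s_0)$ and $\rho:=\varepsilon n^{-1/2}$. Given a unit vector $e$, choose $y\in Y$ within $\varepsilon/4$ of $\varepsilon e-\xi_n(s_0)$, and let $u:=s_0+n^{-1/2}A^{-1}y$. Then $|u-b|\le2\|A^{-1}\|\rho$, and (A.1) gives $|F_{P_n}(u)-t_0-\rho e|\le\rho/2$. By Lemma 2.1,

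$$\varnothing\ne\partial f_{P_n}^{-1}(t_0)\subset\bar B\big(b;6\|A^{-1}\|\varepsilon n^{-1/2}\big).$$

Since $\varepsilon$ is arbitrary, the theorem follows. □

**PROOF OF THEOREM 3.4.** The kernels are integrable by (3.4), since $|F(s,x)|\le\Phi(|s|+|x|)$ and $|f(s,x)|\le|s|\Phi(|s|+|x|)$. By Theorem 3.1, (E2) and Lemma A.1(ii), it suffices to show that $\mathscr F:=\{F^{(j)}(s,\cdot)\colon|s|\le R\}$ is $P$-Donsker for all $j$ and $R$. This class has the square integrable envelope $E(x):=1+\Phi(R+|x|)$. We treat the two factors of $F$ separately, as [K] does. Since $s$ is bounded here, the weights and the dyadic decomposition used there are unnecessary.

The functions $|s-\cdot|^2$ lie in a finite-dimensional space, and $\Phi$ is nondecreasing. So $\mathscr G:=\{\Phi(|s-\cdot|)\colon|s|\le R\}$ is VC-subgraph.

Whether $y<U^{(j)}(s-x)$ holds is determined by the signs of

$$y,\qquad s^{(j)}-x^{(j)},\qquad(s^{(j)}-x^{(j)})^2-y^2|s-x|^2,$$

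which are polynomials in $(x,y)$ of degree at most four. So the functions $U^{(j)}(s-\cdot)$ form a VC-subgraph class, and hence so does $\mathscr H:=\{E(\cdot)U^{(j)}(s-\cdot)\colon|s|\le R\}$.

Both $\mathscr G$ and $\mathscr H$ have envelope $E$, and

$$\begin{aligned}|F^{(j)}(s,x)-F^{(j)}(u,x)|\le{}&\big|\Phi(|s-x|)-\Phi(|u-x|)\big|\\&+E(x)\big|U^{(j)}(s-x)-U^{(j)}(u-x)\big|.\end{aligned}$$

Thus, in any $L_2(\mu)$, the covering number of $\mathscr F$ at radius $4\delta$ is at most the product of those of $\mathscr G$ and $\mathscr H$ at radius $\delta$. So $\mathscr F$ has polynomial covering numbers. As $F$ is jointly Borel, $\mathscr F$ is $P$-Donsker by (E4). □
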